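# An inexact parallel splitting multiplier method with condition-free blockwise backward error for linear equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Peng and Wu proved that an inverse-free parallel splitting augmented Lagrangian method converges for two or three blocks. Their experiments suggested that it is insensitive to the dimension and the condition number. We modify the method and prove robustness of this kind, measured by backward error, for any number of blocks. For every nonsingular system of order $n$ with $m$ row blocks and given bounds on the block norms, a randomized version returns the exact solution of a system in which each row block is changed by at most $\varepsilon$ relative to its own bound. With probability $1-\delta$ it takes $O(\varepsilon^{-1}\log(3m)\log(2n/\delta))$ iterations of cost $O(n^2)$, whatever the condition number. The known spectral norm bound gives $\sqrt m$ in place of $\log(3m)$. The result also covers backward error in the $\infty$-norm. We then treat feasible, linearly coupled variational inequalities with any number of monotone Lipschitz operators on bounded sets. Blockwise backward error $\varepsilon$ is reached in $O(1/\varepsilon)$ iterations, up to a squared logarithm of $1/\varepsilon$, the numbers of blocks and the ratio of the operator scales. Arithmetic is exact throughout.

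**Keywords:** System of linear equations; parallel splitting; inexact terms; backward error; monotone variational inequality; robustness.

**Mathematics subject classification:** 65F10, 65K15, 90C25, 90C33

## 1 Introduction

A large system of linear equations is usually solved by dividing its matrix among several processors. Each iteration should be cheap, and the number of iterations should not grow quickly when the system becomes larger, worse conditioned or more finely divided.

We consider

$$Ax=b, \tag{1.1}$$

where $A\in R^{n\times n}$ is nonsingular and $b\ne0$. Divide the rows into $m$ groups and the columns into $p$ groups, so that $A=(A_{ji})$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Given numbers $a_{ji}\ge\|A_{ji}\|$, put

$$\rho_j=\sum_i a_{ji},\qquad \|x\|_{\rm c}=\max_{i\le p}\|x_i\|,\qquad \|u\|_{\rm r}=\max_{j\le m}\frac{\|u_j\|}{\rho_j}.$$

Then $\|Ax\|_{\rm r}\le\|x\|_{\rm c}$.

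**Definition 1.1.** *The blockwise backward error of $x\neq0$ is*

$$\operatorname{berr}(x)=\|Ax-b\|_{\rm r}/\|x\|_{\rm c}. \tag{1.2}$$

As in Rigal and Gaches [17], this is the least $\varepsilon$ for which $(A+\Delta A)x=b$ with $\sum_i\|\Delta A_{ji}\|\le\varepsilon\rho_j$ for all $j$. A rank-one change in the column group of the largest $x_i$ attains it. Two cases are of particular interest.

- If $p=1$ and $a_{j1}=\|A_{j1}\|$, the rows of each processor are perturbed relative to their own spectral norm.
- If $m=p=n$ and $a_{ji}=|A_{ji}|$, each row is perturbed relative to its own 1-norm. In particular, $\|\Delta A\|_\infty\le\varepsilon\|A\|_\infty$.

Splitting methods treat (1.1) through a variational inequality (VI) with separable operators:

$$\text{find }x\in\Omega\text{ such that }\sum_{i=1}^p\langle f_i(x_i),x_i'-x_i\rangle\ge0\quad\forall x'\in\Omega, \tag{1.3}$$

$$\Omega=\Big\{x\in\mathcal X_1\times\dots\times\mathcal X_p:\ \sum_iA_{ji}x_i=b_j,\ j=1,\dots,m\Big\}.$$

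In (1.3) the matrix may have any shape and rank.

He [9] introduced the parallel splitting augmented Lagrangian method for two and three operators. Peng and Wu [16] added inexact terms that make its subproblems explicit, and applied it to positive definite systems divided into two or three row blocks. Their Theorems 3.3 and 4.3 are contraction inequalities. They give no iteration bound in terms of the data, and leave more than three blocks to future work.

He, Hou and Yuan [10] and Deng, Lai, Peng and Yin [3] later obtained parallel methods for convex programs with any number of blocks. For monotone Lipschitz problems, Yoon and Ryu [20] and Cai, Oikonomou and Zheng [1] obtained the optimal Euclidean residual $O(LR/k)$ after $k$ iterations. Here $L$ is the Lipschitz constant and $R$ is the initial distance to a solution. For (1.3), $R$ includes the multiplier, and it can be of order $\sqrt p$ even when every block has unit size.

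The closest work on independence of the condition number is that of Dereziński, Nakatsukasa and Rebrova [6]. They solve general systems to spectral norm backward error $\varepsilon$ in time $O(n^2\varepsilon^{-1}\log n)$. Dereziński, Mahoney, Meyer and Musco [5] showed that deterministic matrix-vector methods admit no condition-free bound of this type. To deduce (1.2) from [6] when $p=1$, one normalizes the row blocks and loses a factor $\sqrt m$. For the $\infty$-norm one loses a power of $n$.

In this paper we prove the following.

1. For (1.1), a randomized method reaches $\operatorname{berr}(x)\le\varepsilon$ in $O(\varepsilon^{-1}\log(3m)\log(2n/\delta))$ iterations with probability $1-\delta$ (Theorem 3.2). It needs neither definiteness nor a bound on the solution.
2. For a feasible problem (1.3) with bounded sets and monotone Lipschitz operators, the same basic iteration finds an exact solution of a problem whose data are changed block by block by a relative amount $\varepsilon$ (Theorem 4.1). It takes $O(\varepsilon^{-1}\log^2(3\Gamma/\varepsilon))$ iterations, where $\Gamma$ is defined in (4.1) and equals $mp$ for equally scaled operators. No multiplier need exist.

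To our knowledge both bounds are new. They rest on a contraction inequality whose constants do not depend on the numbers of blocks (Theorem 3.1).

Several ingredients are borrowed. Our distance function is a block form of Sherman's regularizer for $\ell_\infty$ regression [18], with the hyperbolic entropy of [8]. Its analysis follows the relative Lipschitz viewpoint of Cohen, Sidford and Tian [2]. For bilinear box-simplex games, a linear rate after regularization is due to [11], and steps without an inner loop to [12]. Feeding the inexact term into the next step comes from [13, 14]. The multiplier update is of the exponential type studied in [19].

A regression bound alone does not give (1.2), because it compares the residual with the radius of the search region, and the computed point may be far smaller than that radius. We overcome this by a random restart argument.

Section 2 describes the method, and Section 3 proves its convergence and the bound for linear equations. Section 4 treats general monotone operators. Section 5 contains examples and conclusions.

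## 2 The proposed method

We first define the iteration for Problem (1.3) under the following normalization.

- **(N1)** Each $\mathcal X_i$ is closed and convex, contains $0$, and lies in the unit ball.
- **(N2)** On $\mathcal X_i$, the operator $f_i$ is monotone and $g_i$-Lipschitz, and $\|f_i\|\le g_i$, where $g_i\ge0$.
- **(N3)** We have $\|A_{ji}\|\le a_{ji}$, $\sum_ia_{ji}=1$ for each $j$, and $g_i+\sum_ja_{ji}>0$ for each $i$.

Attach a multiplier $\lambda_j$ to the $j$th constraint block. Let $\mathcal W$ be the set of $w=(x,\lambda)$ with $x_i\in\mathcal X_i$ for all $i$, and define

$$F_{x_i}(w)=f_i(x_i)-\sum_jA_{ji}^T\lambda_j,\qquad F_{\lambda_j}(w)=\sum_iA_{ji}x_i-b_j.$$

The coupling terms are skew, so $F$ is monotone on $\mathcal W$.

Fix $K=1024$ and $\eta=1/32$. Put

$$\omega_j=\sqrt{1+\|\lambda_j\|^2},\qquad r_i(\lambda)=g_i+\sum_ja_{ji}\omega_j .$$

The number $r_i$ is the proximal parameter of block $i$. It grows with the multipliers of the constraints in which that block appears. Define

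$$h(w)=\frac12\sum_ir_i(\lambda)\|x_i\|^2+K\sum_j\psi(\lambda_j),\qquad \psi(\lambda_j)=\int_0^{\|\lambda_j\|}\operatorname{arsinh}t\,dt. \tag{2.1}$$

Then $\nabla_{x_i}h=r_ix_i$ and $\nabla_{\lambda_j}h=Ky_j+v_j$, where

$$y_j=\operatorname{arsinh}(\|\lambda_j\|)\frac{\lambda_j}{\|\lambda_j\|},\qquad v_j=\frac12\Big(\sum_ia_{ji}\|x_i\|^2\Big)\frac{\lambda_j}{\omega_j}.$$

We take $u/\|u\|=0$ when $u=0$. Note that $\|v_j\|\le1/2$. For $0\le\mu\le1/8$, let

$$\Phi=\eta F+\mu\nabla h.$$

**The basic iteration**

`Step` 0. Set $w^{-1}=w^0=0$, $y^0=0$, $\xi^0=0$ and $k=0$.

`Step` 1. Let $d^k=\Phi(w^k)+(1-\mu)\xi^k$. For all $i$ and $j$ in parallel, compute

$$x_i^{k+1}=P_{\mathcal X_i}\big(x_i^k-d^k_{x_i}/r_i^k\big), \tag{2.2}$$

$$y_j^{k+1}=y_j^k-d^k_{\lambda_j}/K,\qquad \lambda_j^{k+1}=\sinh(\|y_j^{k+1}\|)\frac{y_j^{k+1}}{\|y_j^{k+1}\|}. \tag{2.3}$$

`Step` 2. Form the inexact terms

$$\begin{aligned}\xi^{k+1}_{x_i}&=\eta\big(F_{x_i}(w^{k+1})-F_{x_i}(w^k)\big)+(r_i^{k+1}-r_i^k)x_i^{k+1},\\ \xi^{k+1}_{\lambda_j}&=\eta\big(F_{\lambda_j}(w^{k+1})-F_{\lambda_j}(w^k)\big)+v_j^{k+1}-v_j^k.\end{aligned} \tag{2.4}$$

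Increase $k$ by one and return to Step 1.

We now return to (1.1). Append $-b/\|b\|_{\rm r}$ to $A$ as one more column group, with bounds $a_{j,p+1}=\rho_j$. Divide row block $j$ and its bounds by $2\rho_j$, and call the resulting $n\times(n+1)$ matrix $C$. With unit balls as the sets and $f_i=0$, $g_i=0$, conditions (N1)–(N3) hold for $C$. The norm $\|\cdot\|_{\rm c}$ on $R^{n+1}$ includes the new group.

**The method for linear equations**

`Step` 0. Given $0<\varepsilon\le1$, let $J=\lceil2^{20}\varepsilon^{-1}\ln(3m)\rceil$. Draw $z^0$ uniformly from the Euclidean unit ball of $R^{n+1}$, and set $s=0$.

`Step` 1. Run $J$ basic iterations with $\mu=0$, matrix $C$ and right-hand side $Cz^s$. Let $\bar z^s$ be the average of the primal iterates numbered $1,\dots,J$.

`Step` 2. Set $z^{s+1}=2(z^s-\bar z^s)$. If $\|z^{s+1}\|_{\rm c}\le1$, increase $s$ by one and return to Step 1.

`Step` 3. Write $z^{s+1}=(u,t)$ with $t\in R$. If $t=0$, replace it by $\varepsilon/4$. Return $x=\|b\|_{\rm r}\,u/t$.

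**Remark 2.1.** A basic iteration uses one product with each of the constraint matrix, the matrix $(a_{ji})$ and their transposes. It also uses one evaluation of each $f_i$, one projection onto each $\mathcal X_i$, and vector operations. No matrix is inverted. For (1.1), counting elementary functions as single operations, the cost is $O(n^2)$. When $a_{ji}=|A_{ji}|$, it is proportional to the number of nonzero entries of $A$.

## 3 Convergence of the proposed method

Assume (N1)–(N3). For $w,w'\in\mathcal W$, write $s_i'=\|x_i'-x_i\|\le2$ and $t_j'=\|\lambda_j'-\lambda_j\|$. With $r_i$ and $\omega_j$ evaluated at the base point $w$, set

$$X'=\sum_ir_is_i'^2,\qquad Z'=K\sum_j\frac{t_j'^2}{\omega_j+t_j'},\qquad Q(w',w)=X'+Z'.$$

Double primes denote the same quantities for a point $w''$ and the same base point. Let

$$B(w',w)=h(w')-h(w)-\langle\nabla h(w),w'-w\rangle.$$

For $\omega>0$, $t\ge0$ and $0\le s\le2$, we have

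$$ts\le\frac1{32}\Big(\omega s^2+\frac{Kt^2}{\omega+t}\Big). \tag{3.1}$$

Indeed, $ts\le(\omega+t)s^2/64+16t^2/(\omega+t)$, and the term $ts^2/64\le ts/2$ can be moved to the left. Summing (3.1) with weights $a_{ji}$ and using (N3) gives

$$\sum_{i,j}a_{ji}t_j's_i''\le\frac{X''+Z'}{32}. \tag{3.2}$$

**Lemma 3.1.** *For all $w,w'\in\mathcal W$,*

$$B(w',w)\ge\tfrac{15}{32}Q(w',w),\qquad Q(w,w')\le3Q(w',w).$$

**Proof:** As a function of $\lambda_j$, $\omega_j$ is convex and 1-Lipschitz. Hence $r_i$ is convex, and $r_i'=r_i(\lambda')$ satisfies $|r_i'-r_i|\le\sum_ja_{ji}t_j'$. The term $\frac12r_i\|x_i\|^2$ contributes to $B(w',w)$ the amount

$$\tfrac12r_is_i'^2+\tfrac12(r_i'-r_i)(\|x_i'\|^2-\|x_i\|^2)+\tfrac12\|x_i\|^2\big(r_i'-r_i-\langle\nabla r_i,\lambda'-\lambda\rangle\big).$$

This is at least $\frac12r_is_i'^2-\sum_ja_{ji}t_j's_i'$.

The Hessian of $\psi$ has the radial eigenvalue $1/\omega_j$ and the tangential eigenvalue $\operatorname{arsinh}(\|\lambda_j\|)/\|\lambda_j\|\ge1/\omega_j$. On the segment from $\lambda_j$ to $\lambda_j'$ it is therefore at least $I/(\omega_j+t_j')$. So the second sum in (2.1) contributes at least $Z'/2$. By (3.2), $B(w',w)\ge(\frac12-\frac1{32})Q(w',w)$.

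For the second claim, note that $\omega_j'+t_j'\ge\max(\omega_j,t_j')\ge(\omega_j+t_j')/2$. Hence

$$Q(w,w')\le X'+2\sum_{i,j}a_{ji}t_j's_i'+2Z'\le3Q(w',w).\qquad\square$$

Let $q_k=Q(w^k,w^{k-1})$. The next lemma takes the place of the inexactness criterion in [16].

**Lemma 3.2.** *For all $k\ge0$ and $w''\in\mathcal W$,*

$$|\langle\xi^k,w''-w^k\rangle|\le\tfrac14q_k+\tfrac1{12}Q(w'',w^k).$$

**Proof:** The case $k=0$ is trivial. Otherwise take $w=w^k$ as the base point and $w'=w^{k-1}$. By (2.4),

$$\|\xi^k_{x_i}\|\le(1+\eta)\sum_ja_{ji}t_j'+\eta g_is_i'. \tag{3.3}$$

Nonzero Euclidean vectors satisfy the Dunkl–Williams inequality

$$\Big\|\frac{u}{\|u\|}-\frac{u'}{\|u'\|}\Big\|\le\frac{2\|u-u'\|}{\|u\|+\|u'\|}.$$

Apply it to $(1,\lambda_j)$ and $(1,\lambda_j')$. Since $\omega_j+\omega_j'\ge\max(\omega_j,t_j')$, we get $\|\lambda_j/\omega_j-\lambda_j'/\omega_j'\|\le4t_j'/(\omega_j+t_j')$. Therefore

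$$\|\xi^k_{\lambda_j}\|\le(1+\eta)\sum_ia_{ji}s_i'+\frac{2t_j'}{\omega_j+t_j'}.$$

It follows that $|\langle\xi^k,w''-w\rangle|$ is at most

$$(1+\eta)\sum_{i,j}a_{ji}(t_j's_i''+t_j''s_i')+\eta\sum_ig_is_i's_i''+\sum_jt_j''\frac{2t_j'}{\omega_j+t_j'}.$$

Put $S=Q(w',w)+Q(w'',w)$. The first term is at most $(1+\eta)S/32$ by (3.2), and the second is at most $\eta S/2$. For the third, use (3.1) with $t=t_j''$ and $s=2t_j'/(\omega_j+t_j')$. Since $\omega_js^2\le4t_j'^2/(\omega_j+t_j')$, this term is at most $S/32$.

The three coefficients add up to less than $1/12$. Finally, $Q(w',w)\le3q_k$ by Lemma 3.1. $\square$

**Theorem 3.1.** *Assume (N1)–(N3), and let $0\le\mu\le1/8$. Suppose that $w^*\in\mathcal W$ satisfies*

$$\langle\Phi(w^*),w-w^*\rangle\ge0\quad\forall w\in\mathcal W. \tag{3.4}$$

*Put $E_k=B(w^*,w^k)-\langle\xi^k,w^k-w^*\rangle+q_k/4$. Then $E_0=h(w^*)$ and*

$$E_k\ge\tfrac13Q(w^*,w^k),\qquad E_{k+1}\le(1-\mu)E_k-\tfrac1{12}q_{k+1}. \tag{3.5}$$

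*Moreover, $\{w^k\}$ converges to a solution of (3.4).*

**Proof:** The value of $E_0$ follows from $h(0)=0$ and $\nabla h(0)=0$. The first inequality follows from Lemmas 3.1 and 3.2, because $\frac{15}{32}-\frac1{12}=\frac{37}{96}>\frac13$.

By (2.2), the vector

$$\nu_i^{k+1}=-r_i^k(x_i^{k+1}-x_i^k)-d^k_{x_i} \tag{3.6}$$

lies in the normal cone of $\mathcal X_i$ at $x_i^{k+1}$. Give $\nu^{k+1}$ zero multiplier components. Then (2.2)–(2.4) yield

$$(1-\mu)\big(\nabla h(w^{k+1})-\nabla h(w^k)\big)+\Phi(w^{k+1})+\nu^{k+1}=\xi^{k+1}-(1-\mu)\xi^k. \tag{3.7}$$

Take the inner product with $w^{k+1}-w^*$. The first term gives

$$(1-\mu)\big(B(w^*,w^{k+1})-B(w^*,w^k)+B(w^{k+1},w^k)\big).$$

The second gives at least $\mu B(w^*,w^{k+1})$, by (3.4), the monotonicity of $F$ and $B\ge0$. The third is nonnegative. Rearranging and using the two lemmas, we obtain

$$\begin{aligned}E_{k+1}-\tfrac14q_{k+1}&\le(1-\mu)\big(E_k-\tfrac14q_k-\langle\xi^k,w^{k+1}-w^k\rangle-B(w^{k+1},w^k)\big)\\&\le(1-\mu)\big(E_k-\tfrac{37}{96}q_{k+1}\big).\end{aligned}$$

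Since $\frac78\cdot\frac{37}{96}>\frac13$, this proves (3.5).

By (3.5), $Q(w^*,w^k)$ is bounded. As $\omega_j^k\le\omega_j^*+\|\lambda_j^k-\lambda_j^*\|$, the sequence $\{w^k\}$ is bounded. Also $q_k\to0$, so $w^{k+1}-w^k\to0$ and $\xi^k\to0$. Passing to the limit in (3.7) shows that every cluster point solves (3.4). Choose such a point as $w^*$. Then $E_k$ is nonincreasing and tends to zero along a subsequence. Hence $Q(w^*,w^k)\to0$ and $w^k\to w^*$. $\square$

For $\mu=0$, the solutions of (3.4) are the solutions of (1.3) together with their multipliers. We next derive a block form of the regression bound in [18].

**Lemma 3.3.** *Assume (N1)–(N3) with $\Omega\neq\emptyset$, $\mu=0$ and all $g_i=0$. Then $\bar x=J^{-1}\sum_{k=1}^Jx^k$ satisfies*

$$\max_j\|(A\bar x-b)_j\|\le2^{16}\ln(3m)/J.$$

**Proof:** For $x^*\in\Omega$, the point $w^*=(x^*,0)$ solves (3.4), and $h(w^*)\le m/2$. By (3.5), $t=\|\lambda_j^J\|$ satisfies $Kt^2/(1+2t)\le3m/2$. Hence $t\le m$ and $\|y_j^J\|\le\ln(3m)$. Summing the multiplier part of (3.7) gives

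$$\eta J(A\bar x-b)_j=\xi^J_{\lambda_j}-Ky_j^J-v_j^J.$$

Since $\|\xi^J_{\lambda_j}\|\le1+2\eta$, the right side has norm at most $K\ln(3m)+2\le2K\ln(3m)$. $\square$

We can now prove the main result.

**Theorem 3.2.** *Let $A$ be nonsingular and $b\ne0$. Take any partition with $m$ row blocks and any bounds $a_{ji}\ge\|A_{ji}\|$, and let $0<\varepsilon\le1$. The method for linear equations terminates almost surely, and its output satisfies $\operatorname{berr}(x)\le\varepsilon$. For every $0<\delta<1$, with probability at least $1-\delta$ it uses at most*

$$\Big\lceil\frac{2^{20}\ln(3m)}{\varepsilon}\Big\rceil\,\Big\lceil\log_2\frac{(n+1)^{3/2}}{\delta}\Big\rceil \tag{3.8}$$

*basic iterations.*

**Proof:** Whenever Step 1 is entered, $\|z^s\|_{\rm c}\le1$. So $z^s$ itself is feasible for the problem treated there. Lemma 3.3 gives

$$\max_j\|(Cz^{s+1})_j\|\le2^{17}\ln(3m)/J\le\varepsilon/8.$$

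Let $\hat b=b/\|b\|_{\rm r}$. Undoing the row scaling, and allowing for the possible change of $t$ in Step 3, we get

$$\|Au-t\hat b\|_{\rm r}\le\varepsilon/2.$$

At termination either $\|u\|_{\rm c}>1$ or $|t|>1$. In the latter case, $\|u\|_{\rm c}\ge\|Au\|_{\rm r}\ge1-\varepsilon/2\ge1/2$. In both cases,

$$\operatorname{berr}(x)=\|Au-t\hat b\|_{\rm r}/\|u\|_{\rm c}\le\varepsilon.$$

It remains to bound the number of restarts. Define $z^s$ for all $s$ by ignoring the stopping test. This is possible because the basic iteration is defined for every right-hand side.

The vector $\bar z^s$ is a continuous function of $Cz^s$ alone, and $Cz^{s+1}=2(Cz^s-C\bar z^s)$. By induction, each $\bar z^s$ is a function of $Cz^0$. Thus there is a continuous map $U_S$ such that

$$z^S=2^S\big(z^0-U_S(Cz^0)\big).$$

If the method has not stopped after $S$ passes, then $\|z^S\|_{\rm c}\le1$, and hence

$$\|z^0-U_S(Cz^0)\|\le2^{-S}\sqrt{n+1}. \tag{3.9}$$

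The matrix $C$ has a nonzero null vector. On a line parallel to that vector, $U_S(Cz^0)$ is constant. So the points of the line that satisfy (3.9) lie in an interval of length at most $2^{1-S}\sqrt{n+1}$.

Let $V_n$ be the volume of the unit ball of $R^n$. An inscribed double cone shows that $V_{n+1}\ge2V_n/(n+1)$. By Fubini's theorem, (3.9) has probability at most

$$2^{1-S}\sqrt{n+1}\;V_n/V_{n+1}\le2^{-S}(n+1)^{3/2}.$$

This proves (3.8) and almost sure termination. $\square$

**Remark 3.1.** Let $\kappa_{\rm b}=\max\{\|u\|_{\rm c}:\|Au\|_{\rm r}\le1\}$. The output satisfies $\|x-A^{-1}b\|_{\rm c}\le\varepsilon\kappa_{\rm b}\|x\|_{\rm c}$, so it tends to the solution as $\varepsilon\to0$. Conditioning enters only in this passage to the forward error.

**Remark 3.2.** The factor $1/\varepsilon$ is necessary for matrix-vector methods, already for one block. By [4, Theorem 2.8], if $n$ exceeds a suitable power of $\kappa$, then reaching $\|Ax-b\|\le\|b\|/n$ with probability $5/6$ on all systems of condition number at most $\kappa$ takes $\Omega(\kappa\log n)$ products with $A$ or $A^T$.

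A bound $\|A\|\le a_{11}\le2\|A\|$ is obtained with high probability from $O(\log n)$ steps of the power method. Backward error $\varepsilon=1/(6\kappa)$ then implies $\|Ax-b\|\le\|b\|/2$. So $\lceil\log_2n\rceil$ steps of iterative refinement reach the accuracy above. A solver that always returns backward error $\varepsilon$ therefore needs $\Omega(1/\varepsilon)$ products in expectation in the worst case.

## 4 A generalization to $p$ monotone operators

We now consider (1.3) without the normalization. Assume the following.

- **(H1)** The set $\Omega$ is nonempty. Each $\mathcal X_i$ is closed and convex, contains $0$, and lies in the ball of radius $D_i>0$ about $0$.
- **(H2)** On $\mathcal X_i$, the operator $f_i$ is monotone and $(G_i/D_i)$-Lipschitz, and $\|f_i\|\le G_i$, where $G_i>0$.
- **(H3)** We have $\|A_{ji}\|\le a_{ji}$ and $\rho_j:=\sum_ia_{ji}D_i>0$.

The condition $0\in\mathcal X_i$ can be arranged by a translation. Put

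$$\theta=\frac m{\min_iG_iD_i},\qquad\Gamma=\theta\sum_iG_iD_i. \tag{4.1}$$

**The extended method**

`Step` 0. Replace $\mathcal X_i$, $f_i$, $A_{ji}$, $a_{ji}$ and $b_j$ by

$$\mathcal X_i/D_i,\quad\theta D_if_i(D_i\,\cdot),\quad D_iA_{ji}/\rho_j,\quad D_ia_{ji}/\rho_j,\quad b_j/\rho_j,$$

and set $g_i=\theta G_iD_i$.

`Step` 1. Given $0<\varepsilon\le1$, let

$$\ell=\ln\frac{3\Gamma}{\varepsilon},\qquad\mu=\frac{\varepsilon}{2^{22}\ell},\qquad k=2+\Big\lceil\frac1\mu\ln\frac{12K\Gamma^2}{\mu^4}\Big\rceil.$$

`Step` 2. Run $k$ basic iterations and return the blocks $D_ix_i^k$.

After Step 0, conditions (N1)–(N3) hold, with $g_i\ge m$ and $\sum_ig_i=\Gamma$. We use these normalized data in the next lemma and in the proof of the theorem. Write $f(x)=(f_i(x_i))_i$.

**Lemma 4.1.** *For $0<\mu\le1/8$, Problem (3.4) has a solution $w^*$. It satisfies*

$$\sum_j\omega_j^*\le\Gamma/\mu,\qquad\langle f(x^*),x^*-x'\rangle\le16\mu\Gamma\quad\forall x'\in\Omega.$$

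**Proof:** Let $w\in\mathcal W$, $x'\in\Omega$ and $w'=(x',0)$. The coupling terms cancel, so

$$\langle F(w),w-w'\rangle=\langle f(x),x-x'\rangle\ge-2\Gamma.$$

We have $\langle x_i,x_i-x_i'\rangle\ge-1/4$ and $\langle v_j,\lambda_j\rangle\ge0$. Also $\langle y_j,\lambda_j\rangle=\psi(\lambda_j)+\omega_j-1\ge\omega_j-1$. Since $\sum_ir_i=\Gamma+\sum_j\omega_j$ and $m\le\Gamma$, it follows that

$$\langle\Phi(w),w-w'\rangle\ge\eta\langle f(x),x-x'\rangle+\mu\Big[\big(K-\tfrac14\big)\sum_j(\omega_j-1)-\frac\Gamma2\Big]. \tag{4.2}$$

If the left side is nonpositive, then

$$\big(K-\tfrac14\big)\sum_j(\omega_j-1)\le\frac\Gamma2+\frac\Gamma{16\mu},$$

and hence $\sum_j\omega_j\le\Gamma/\mu$.

A VI with a continuous operator on a closed convex set is solvable if $\{w:\langle\Phi(w),w-w'\rangle<0\}$ is bounded for some point $w'$ of the set [7, Proposition 2.2.3]. So $w^*$ exists. At $w=w^*$ the left side of (4.2) is nonpositive for every $x'\in\Omega$, which gives both claims. $\square$

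**Theorem 4.1.** *Assume (H1)–(H3), and let $0<\varepsilon\le1$. The extended method uses $O(\varepsilon^{-1}\ln^2(3\Gamma/\varepsilon))$ iterations, with an absolute implied constant. Its output $x\in\prod_i\mathcal X_i$ has the following properties.*

*(i) The point $x$ solves (1.3) exactly for data $f_i+c_i$, $A_{ji}+\Delta A_{ji}$, $b_j+\Delta b_j$ and the same sets $\mathcal X_i$. Here the $c_i$ are constant vectors, and for all $i,j$,*

$$\|c_i\|\le\varepsilon G_i,\qquad\|\Delta A_{ji}\|\le\varepsilon a_{ji},\qquad\|\Delta b_j\|\le\varepsilon\rho_j.$$

*(ii) For the original data, $\|(Ax-b)_j\|\le\varepsilon\rho_j$ for all $j$, and*

$$\langle f(x),x-x'\rangle\le\varepsilon\sum_iG_iD_i\quad\forall x'\in\Omega.$$

*In particular, every cluster point of the outputs as $\varepsilon\to0$ solves (1.3).*

**Proof:** The choice of $\mu$ gives $\ln(2\Gamma/\mu)\le\ell+\ln\ell+22\ln2\le18\ell$. Hence $k=O(\ell^2/\varepsilon)$.

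Take $w^*$ from Lemma 4.1. Since $\psi(\lambda_j)\le\|\lambda_j\|^2/2$, we have $h(w^*)\le K\Gamma^2/\mu^2$. Theorem 3.1 then gives $E_{k-2}\le\mu^2/12$, and therefore

$$q_{k-1}\le\mu^2,\qquad q_k\le\mu^2,\qquad Q(w^*,w^k)\le\mu^2. \tag{4.3}$$

As $r_i\ge1$, both $\|x_i^k-x_i^{k-1}\|$ and $\|x_i^k-x_i^*\|$ are at most $\mu$.

We first prove (ii). The multiplier part of (3.4) reads $\eta(Ax^*-b)_j=-\mu(Ky_j^*+v_j^*)$. Moreover, $\|y_j^*\|\le\ln(2\omega_j^*)\le\ln(2\Gamma/\mu)$. Thus

$$\|(Ax^k-b)_j\|\le\mu+32\mu\big(K\ln(2\Gamma/\mu)+\tfrac12\big)\le2^{16}\cdot18\,\mu\ell\le\varepsilon/2. \tag{4.4}$$

By Lemma 4.1 and (N2), every $x'\in\Omega$ satisfies

$$\langle f(x^k),x^k-x'\rangle\le16\mu\Gamma+3\mu\Gamma\le\varepsilon\Gamma.$$

Undoing the scaling gives (ii).

For (i), write $\lambda=\lambda^{k-1}$, and evaluate $r_i$ and $\omega_j$ there. By Lemma 3.1 and (4.3), $Q(w^{k-2},w^{k-1})\le3\mu^2$. The corresponding differences satisfy

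$$s_i'\le2\mu,\qquad Kt_j'^2/(\omega_j+t_j')\le3\mu^2.$$

The second inequality excludes $t_j'>\omega_j$, and then gives $t_j'\le\mu\omega_j/2$. So (3.3) implies $\|\xi^{k-1}_{x_i}\|\le\mu r_i$.

Define the residual

$$e_i=f_i(x_i^k)-\sum_jA_{ji}^T\lambda_j+\nu_i^k/\eta.$$

By (3.6),

$$\eta e_i=\eta\big(f_i(x_i^k)-f_i(x_i^{k-1})\big)-r_i(x_i^k-x_i^{k-1})-\mu r_ix_i^{k-1}-(1-\mu)\xi^{k-1}_{x_i}.$$

Each of the four terms has norm at most $\mu r_i$. Put $N_i=g_i+\sum_ja_{ji}\|\lambda_j\|$. Since $\sum_ja_{ji}\le m\le g_i$, we have $r_i\le2N_i$. Hence

$$\|e_i\|\le256\mu N_i\le\varepsilon N_i/2.$$

Now set

$$c_i=-\frac{g_i}{N_i}e_i,\qquad\Delta A_{ji}=\frac{a_{ji}}{N_i}\frac{\lambda_j}{\|\lambda_j\|}e_i^T,\qquad\Delta b=(A+\Delta A)x^k-b.$$

Then $\|c_i\|\le\varepsilon g_i/2$ and $\|\Delta A_{ji}\|\le\varepsilon a_{ji}/2$. By (4.4), $\|\Delta b_j\|\le\varepsilon$. The point $x^k$ is feasible for the perturbed problem, and

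$$f_i(x_i^k)+c_i-\sum_j(A_{ji}+\Delta A_{ji})^T\lambda_j+\nu_i^k/\eta=0.$$

Let $x'$ be feasible for that problem. Take the inner product with $x_i'-x_i^k$ and sum over $i$. The multiplier terms cancel, and $\langle\nu_i^k,x_i'-x_i^k\rangle\le0$. So $x^k$ solves the perturbed VI. Undoing the scaling gives (i). $\square$

## 5 Examples and concluding remarks

The first example shows that Theorem 3.2 cannot be obtained by choosing a better vector from the Krylov space of the normal equations.

**Example 5.1.** Let $k\ge1$ and $N=4k$, and let $\mathbf 1\in R^N$ be the vector of ones. For $0\le c\le1$, put

$$M_c=\begin{pmatrix}1&0\\c\mathbf 1&I_N\end{pmatrix}.$$

Both $M_c$ and its inverse have $\infty$-norm at most 2. Its singular values include $\sigma$ and $1/\sigma$, where $\sigma-1/\sigma=c\sqrt N$. So each number in $[1/N,N]$ is an eigenvalue of some $M_c^TM_c$.

Let $\tau_0,\dots,\tau_k$ be the extremal points of the Chebyshev polynomial of degree $k$ on this interval. Form a block diagonal matrix $A$ with one such $M_c$ for each $\tau_l$. Its order is $n=(k+1)(4k+1)$. Let the corresponding part of $x^*$ be an eigenvector of $M_c^TM_c$ for $\tau_l$ with $\infty$-norm 1, and set $b=Ax^*$.

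Every $x\in\operatorname{span}\{(A^TA)^lA^Tb:0\le l<k\}$ satisfies $x^*-x=\pi(A^TA)x^*$ for a polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$. Lagrange interpolation at the extremal points gives the Chebyshev bound

$$e:=\|x-x^*\|_\infty=\max_l|\pi(\tau_l)|\ge\Big(\frac{N-1}{N+1}\Big)^k\ge\frac12.$$

Take scalar blocks and $a_{ji}=|A_{ji}|$. Then $\|Ax-b\|_{\rm r}\ge e/4$ and $\|x\|_\infty\le1+e\le3e$. So every nonzero vector in this Krylov space has $\operatorname{berr}(x)\ge1/12$.

Unpreconditioned LSQR or conjugate gradients on the normal equations, started at zero, therefore need $\Omega(\sqrt n)$ iterations to reach $\varepsilon=1/13$. Theorem 3.2 gives $O(\log^2n)$ iterations with high probability.

**Example 5.2.** Consider a feasible linear program

$$\min\{c^Tx:Ax=b,\ x\in[0,1]^p\}$$

with $m$ nonzero rows and all $c_i\ne0$. Take scalar blocks, $D_i=1$, $G_i=|c_i|$ and $a_{ji}=|A_{ji}|$. By Theorem 4.1, after

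$$O\Big(\frac1\varepsilon\ln^2\frac{3m\|c\|_1}{\varepsilon\min_i|c_i|}\Big)$$

iterations we have an exact optimal solution of a nearby program. Each entry of $A$ and $c$ is changed by a relative amount at most $\varepsilon$, so zero entries stay zero. Each $b_j$ is changed by at most $\varepsilon\sum_i|A_{ji}|$.

**Conclusions:** We have given an inverse-free parallel splitting iteration that contracts with the same constants for any number of blocks. For nonsingular linear systems, random restarts give a blockwise backward error bound that is independent of the condition number and polylogarithmic in the dimension. For separable VIs with bounded sets and monotone Lipschitz operators, a similar bound holds, with logarithmic dependence on the ratio of the operator scales.

These results concern the modified iteration, and we claim no rate for the original iteration of [16]. The constants are large and have not been optimized, and we report no numerical experiments. For (1.1) the perturbation need not preserve zero entries. We do not know whether a comparable bound holds for the fully componentwise backward error of Oettli and Prager [15].

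## References

[1] Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, *ICML*, 2024.

[2] M.B. Cohen, A. Sidford, K. Tian, Relative Lipschitzness in extragradient methods and a direct recipe for acceleration, *ITCS*, 2021.

[3] W. Deng, M.-J. Lai, Z. Peng, W. Yin, Parallel multi-block ADMM with $o(1/k)$ convergence, *J. Sci. Comput.*, 71 (2017), 712–736.

[4] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[5] M. Dereziński, M.W. Mahoney, R.A. Meyer, C. Musco, From smoothed analysis to backward error: The power of adaptive perturbations, arXiv:2611.18545, 2026.

[6] M. Dereziński, Y. Nakatsukasa, E. Rebrova, Towards universal convergence of backward error in linear system solvers, arXiv:2604.16075, 2026.

[7] F. Facchinei, J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, 2003.

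[8] U. Ghai, E. Hazan, Y. Singer, Exponentiated gradient meets gradient descent, *ALT*, 2020.

[9] B.S. He, Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities, *Comput. Optim. Appl.*, 42 (2009), 195–212.

[10] B.S. He, L. Hou, X. Yuan, On full Jacobian decomposition of the augmented Lagrangian method for separable convex programming, *SIAM J. Optim.*, 25 (2015), 2274–2312.

[11] A. Jambulapati, Y. Jin, A. Sidford, K. Tian, Regularized box-simplex games and dynamic decremental bipartite matching, *ICALP*, 2022.

[12] A. Jambulapati, K. Tian, Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations, *NeurIPS*, 2023.

[13] Y. Malitsky, M.K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, *SIAM J. Optim.*, 30 (2020), 1451–1472.

[14] M. Morin, S. Banert, P. Giselsson, Nonlinear forward-backward splitting with momentum correction, *Set-Valued Var. Anal.*, 31 (2023).

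[15] W. Oettli, W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, *Numer. Math.*, 6 (1964), 405–409.

[16] Z. Peng, D.H. Wu, An inexact parallel splitting augmented Lagrangian method for large system of linear equations, manuscript.

[17] J.L. Rigal, J. Gaches, On the compatibility of a given solution with the data of a linear system, *J. ACM*, 14 (1967), 543–548.

[18] J. Sherman, Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow, *STOC*, 2017.

[19] P. Tseng, D.P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, *Math. Program.*, 60 (1993), 1–19.

[20] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *ICML*, 2021.
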